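# The Residual Exponent 3/2 for Equilibrium Problems and Countable Nonexpansive Mappings of Summable Variation in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the viscosity approximation of a common solution of a monotone equilibrium problem and the fixed point problems of nonexpansive mappings $T_1,T_2,\dots$. The hypotheses are the usual ones: a common solution exists, the mappings have summable variation on bounded sets, their limit has no additional fixed points, and the resolvent parameters have bounded variation and stay away from zero. We ask how small the residuals can be when each $T_n$ is evaluated once, in its turn. Using projections onto polyhedra, we construct a strongly convergent scheme whose residuals are $p$-summable for every $p>3/2$. The value $p=3/2$ is attained when the variational inequality selecting the solution is a minimization problem. In infinite dimensions, no deterministic method of this kind guarantees any $p<3/2$, and for a certain affine contraction none guarantees both convergence and $p=3/2$.

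**Keywords:** countable nonexpansive mappings, equilibrium problems, viscosity approximation, summable residuals, lower bounds

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $F:H\times H\to\mathbf R$ is a bifunction satisfying the conditions (A1)–(A4) recalled in Section 2. We write $EP(F)=\{x: F(x,y)\ge0\ \text{for all } y\in H\}$. We fix a bounded linear operator $A$ with $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$, a contraction $f$ with coefficient $\alpha\in(0,1)$, and a number $0<\gamma<\overline\gamma/\alpha$. For a nonempty closed convex set $\Omega$, exactly one $z\in\Omega$ satisfies

$$\langle (A-\gamma f)z,x-z\rangle\ge0,\quad \forall x\in\Omega. \tag{1}$$

If $A-\gamma f$ is the gradient of a function, then (1) says that $z$ minimizes this function over $\Omega$.

In 2006, building on Halpern [10] and Moudafi [17], Marino and Xu [16] solved (1) over the fixed point set $\mathrm{Fix}(T)$ of a nonexpansive mapping by the iteration

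$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n. \tag{2}$$

Equilibrium constraints were added to viscosity schemes by Takahashi and Takahashi [22] and by Plubtieng and Punpaeng [20]. In 2009, Inchan [12] passed to a sequence of nonexpansive mappings $T_n:H\to H$ and studied the strong convergence of

$$\begin{cases}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in H,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)T_nu_n.\end{cases} \tag{3}$$

Read as in Aoyama, Kimura, Takahashi and Toyoda [1], his hypotheses on the data are the following.

(H1) $\sum_n\sup_{x\in B}\|T_{n+1}x-T_nx\|<\infty$ for every bounded set $B$.

(H2) The pointwise limit $T$ of $\{T_n\}$ satisfies $\mathrm{Fix}(T)=\bigcap_n\mathrm{Fix}(T_n)$, and $\Omega:=\mathrm{Fix}(T)\cap EP(F)\ne\emptyset$.

(H3) $\inf_n r_n>0$ and $\sum_n|r_{n+1}-r_n|<\infty$.

In [12], the summability in (H1) serves to show that the residual

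$$\rho_n=\|x_n-T_nu_n\| \tag{4}$$

tends to zero. We ask how much this summability really yields. Since (H1) lets the mappings change arbitrarily late, we measure success by the exponents $p$ for which $\sum\rho_n^p<\infty$. For such a $p\ge1$, only $O(\epsilon^{-p})$ steps have $\rho_n>\epsilon$, and the mean of the first $N$ residuals is $O(N^{-1/p})$.

Scheme (3) evaluates each $T_n$ once. Accordingly, a *one-pass method* is any deterministic rule which, knowing $A,f,\gamma$ and $\{r_n\}$, presents a point $x_n$ at step $n$, receives $u_n$ and $T_nu_n$, and chooses $x_{n+1}$ from what it has received so far.

For a single mapping, Halpern's iteration has residual $O(1/n)$ (Sabach and Shtern [21], Lieder [15]), and this is optimal (Park and Ryu [19]). For any sequence of nonexpansive mappings with a common fixed point, the Krasnosel'skiĭ–Mann iteration gives $p=2$, although it does not select $z$; see Dall'Anese, Simonetto and Bernstein [7]. Other rates for varying mappings use quantitative information on the errors [5] or a resolvent-like structure [9]. We know of no earlier exponent below $2$ under (H1)–(H3) alone.

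In Section 3 we prove the following under these hypotheses.

- If $A-\gamma f$ is a gradient, a one-pass method gives $x_n\to z$ and $\sum\rho_n^{3/2}<\infty$ (Theorem 3.3).
- For every $A$ and $f$, a one-pass method gives $x_n\to z$ and $\sum\rho_n^p<\infty$ for all $p>3/2$ (Theorem 3.4).
- If $\dim H=\infty$, any nonincreasing positive sequence in $\ell^{3/2}$ can be forced as a lower bound for the residuals of any one-pass method (Theorem 3.5).
- If $\dim H=\infty$, the gradient assumption in the first result cannot be omitted (Theorem 3.7).

By comparison, in an infinite-dimensional space, (3) with preassigned parameters can fail for all $p<3$ (Proposition 3.9). Our methods need no knowledge of the sums in (H1). They do store one half-space per step and project onto the intersection, and we do not count the cost of these projections.

The half-spaces come from the shrinking projection method [23] and its viscosity version [14]. Restarts and adaptive weights for Halpern's iteration with one mapping appear in [8, 11], running maxima of distances as a step-size device in [13], and restarts under a variation budget in [2]. Our lower bounds use the resisting oracle technique [18] and the signed cyclic shift of [19].

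## 2 Preliminary Notes

The conditions on $F$ are, for all $x,y,w\in H$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [3, 6] *For $r>0$ and $x\in H$ there is a unique $u=J_rx$ with $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y$. The mapping $J_r$ is firmly nonexpansive, and $\mathrm{Fix}(J_r)=EP(F)$.*

The operator $G=A-\gamma f$ is strongly monotone with constant $\mu=\overline\gamma-\gamma\alpha$ and Lipschitz with constant $L=\|A\|+\gamma\alpha$. Hence $\Phi=I-\mu L^{-2}G$ is a contraction with coefficient
$$\lambda=(1-\mu^2/L^2)^{1/2}\le1-\mu^2/(2L^2).$$
For a nonempty closed convex set $Z$, the fixed point of $P_Z\Phi$ is the solution of (1) over $Z$.

Assume (H1)–(H3), let $z$ solve (1), and put

$$S_n=T_nJ_{r_n},\qquad D=\max\{\|x_1-z\|,\,2\|Gz\|/\mu\},\qquad B=\{x:\|x-z\|\le D\}.$$

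The ball $B$ is invariant under $\Phi$, $J_r$, $S_n$, and $P_Z$ whenever $z\in Z$. Write
$$v_n=\sup_{x\in B}\|S_{n+1}x-S_nx\|,\qquad V=\sum_nv_n.$$

**Lemma 2.2** *We have $V<\infty$. Moreover, if $S_nx\to x$, then $x\in\Omega$.*

**Proof.** Adding the inequalities that define $J_rx$ and $J_{r'}x$ and using (A2) gives the standard estimate $\|J_{r'}x-J_rx\|\le|r'/r-1|\,\|x-J_rx\|$. Hence
$$v_n\le\sup_{x\in B}\|T_{n+1}x-T_nx\|+2D|r_{n+1}-r_n|/r_n,$$
which is summable. Also $S_n\to TJ_r$ pointwise, where $r=\lim r_n$. If $x=TJ_rx$, then
$$\|x-z\|^2\le\|J_rx-z\|^2\le\|x-z\|^2-\|x-J_rx\|^2,$$
so $x=J_rx=Tx$. ⋄

**Lemma 2.3** (cf. [14]) *Let $Z_1\supset Z_2\supset\cdots$ be closed convex sets with nonempty intersection $Z$. Then*

$$\|P_{Z_l}x-P_{Z_k}x\|^2\le \mathrm{dist}(x,Z_l)^2-\mathrm{dist}(x,Z_k)^2,\quad k\le l. \tag{5}$$

*Every sequence with $b_k=P_{Z_k}\Phi b_{k-1}$ converges strongly to the fixed point $b$ of $P_Z\Phi$.*

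**Proof.** Inequality (5) is the projection inequality for $Z_k$, applied to $P_{Z_l}x\in Z_k$. It shows that $\{P_{Z_k}x\}$ is Cauchy. The limit lies in $Z$ at distance at most $\mathrm{dist}(x,Z)$ from $x$, so it is $P_Zx$. Now use
$$\|b_k-b\|\le\lambda\|b_{k-1}-b\|+\|P_{Z_k}\Phi b-P_Z\Phi b\|.\qquad ⋄$$

The last lemma provides the building block of the lower bounds.

**Lemma 2.4** *Let $m\in\mathbf N$, $\delta>0$, and let $h_1,\dots,h_{2m}$ be orthonormal. On their span define the linear isometry $U$ by $Uh_k=h_{k+1}$ for $k<2m$ and $Uh_{2m}=-h_1$. Put $q=\delta m^{-1/2}(h_1+\dots+h_m)$.*

*(i) $I-U$ is invertible, and $\zeta=(I-U)^{-1}q$ satisfies $\|\zeta\|\le m\delta$.*

*(ii) If $\xi\perp h_{2m}$ and $t\in\mathbf R$, then $\|\xi-U\xi-tq\|\ge|t|\delta/\sqrt2$.*

*(iii) There is a nonexpansive mapping $Q$ which fixes $t\zeta$ for all $t\in[0,1]$ and satisfies $Q\xi\in U\xi+[0,1]q$ for all $\xi$.*

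**Proof.** (i) Invertibility follows from $U^{2m}=-I$. The $k$th coordinate of $\zeta$ is $\delta m^{-1/2}(\min\{k,m\}-m/2)$.

(ii) The $2m$ coordinates of $\xi-U\xi$ sum to $2\langle\xi,h_{2m}\rangle=0$, and those of $q$ sum to $\delta\sqrt m$. Apply the Cauchy–Schwarz inequality.

(iii) Put
$$Q\xi=U\xi+P_{[0,1]}\big(-2\delta^{-2}\langle U\xi,q\rangle\big)\,q.$$
This is $U$ followed by a mapping which changes only the coordinate along $q$, through a continuous piecewise linear function with slopes $\pm1$. So $Q$ is nonexpansive. From $\|U\zeta+q\|=\|\zeta\|=\|U\zeta\|$ we get $-2\langle U\zeta,q\rangle=\delta^2$. Hence $Q(t\zeta)=tU\zeta+tq=t\zeta$ for $t\in[0,1]$. ⋄

## 3 Main Results

We first construct the methods, assuming (H1)–(H3). Write $s_n=T_nu_n=S_nx_n$ and

$$C_n=\{y\in H:\|s_i-y\|\le\|x_i-y\|\ \text{ for all } i<n\},\qquad C_\infty=\bigcap_nC_n. \tag{6}$$

Each $C_n$ is a polyhedron which contains $\Omega$ and is known before step $n$.

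The steps are grouped into *rounds*. A round with first step $m$, anchor $a$ and tolerance $\varepsilon>0$ computes, for $n=m,m+1,\dots$,

$$\eta_n=\max\Big\{\varepsilon,\ \tfrac1{10}\max_{m\le i\le n}\rho_i\Big\},\qquad R_n=\max\Big\{\eta_n,\ \max_{m\le i\le n}\|s_i-a\|\Big\}, \tag{7}$$

$$x_{n+1}=\theta_na+(1-\theta_n)s_n,\qquad\theta_n=\eta_n/R_n. \tag{8}$$

The round is *complete* at the first $n$ for which

$$\eta_m+\dots+\eta_n\ge10R_n, \tag{9}$$

and its *output* is then $x_{n+1}$. If $x_m,a\in B$, the round stays in $B$. It is then finite, because $\eta_n\ge\varepsilon$ and $R_n\le\max\{\varepsilon,2D\}$. We also allow a round to be abandoned earlier.

**Lemma 3.1** *Consider a round, complete or abandoned, with steps $m,\dots,N$ and with $x_m,a\in B$. Put*
$$e=\|x_m-a\|,\qquad d=\mathrm{dist}(a,C_{N+1}),\qquad W=\varepsilon+\sum_{n=m}^Nv_n.$$

*(i) For $b\in C_{N+1}$ and $m\le n\le N$, we have $\|x_n-b\|\le\max\{\|x_m-b\|,\|a-b\|\}$.*

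*(ii) We have $\max_{m\le n\le N}\rho_n\le3(\rho_m+W)$ and $\sum_{n=m}^N\rho_n\le110(\varepsilon+e+2d)$.*

*(iii) If the round is complete with output $y$, then for $b\in C_{N+1}$,*
$$\|y-b\|\le\tfrac14\|x_m-b\|+\|a-b\|,\qquad\|y-a\|\le\tfrac14e+3d,\qquad\|y-S_{N+1}y\|\le\tfrac12\rho_m+3W.$$

**Proof.** Here $x_{N+1}$ denotes the point given by (8), even if the round is abandoned. For $b\in C_{N+1}$,
$$\|x_{n+1}-b\|\le\theta_n\|a-b\|+(1-\theta_n)\|x_n-b\|.$$
This gives (i). The sequences $\eta_n$ and $R_n$ are nondecreasing. So in a complete round $\sum\theta_n\ge10$, and $\prod(1-\theta_n)\le\frac14$. This gives the first inequality of (iii), and the choice $b=P_{C_{N+1}}a$ gives the second.

With the same $b$, (i) yields $\|s_n-b\|\le\|x_n-b\|\le e+d$. Thus $\rho_n\le2(e+d)$ and $\|s_n-a\|\le e+2d$, so $R_N\le\varepsilon+e+2d$. Since (9) fails before step $N$, we have $\sum\rho_n\le10\sum\eta_n\le110R_N$. This is the second inequality of (ii).

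Next, put
$$w_n=\|x_{n+1}-x_n\|,\qquad\phi_n=\|x_{n+1}-s_n\|=\theta_n\|s_n-a\|\le\eta_n,\qquad E_n=w_n+\phi_n\ge\rho_n.$$
For $m<n\le N$, let $\Delta_n=\eta_n-\eta_{n-1}$, $\theta'=\eta_{n-1}/R_n\le\theta_{n-1}$ and $x'=\theta'a+(1-\theta')s_n$. Then $\|x_{n+1}-x'\|\le\Delta_n$ and
$$x'-x_n=(1-\theta')(s_n-s_{n-1})+(\theta_{n-1}-\theta')(s_{n-1}-a).$$
Since $\|s_n-s_{n-1}\|\le w_{n-1}+v_{n-1}$, we obtain

$$w_n\le(1-\theta')(w_{n-1}+v_{n-1})+(\theta_{n-1}-\theta')\|s_{n-1}-a\|+\Delta_n \tag{10}$$

and
$$\phi_n\le\theta'(w_{n-1}+v_{n-1})+\theta'\|s_{n-1}-a\|+\Delta_n.$$
Their sum is

$$E_n\le E_{n-1}+v_{n-1}+2\Delta_n. \tag{11}$$

Let $v=W-\varepsilon$, $\eta=\eta_N$ and $M=\rho_m+v+2\eta$. As $E_m\le\rho_m+2\eta_m$, (11) gives $\rho_n\le E_n\le M$ throughout the round. Consequently
$$\eta\le\varepsilon+M/10,\qquad\text{and hence}\qquad M\le\tfrac54(\rho_m+v+2\varepsilon).$$
This finishes (ii).

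Finally, multiply (10) by $R_n$ and use $\|s_{n-1}-a\|\le R_{n-1}$ and $w_{n-1}\le M$. We find
$$\eta_{n-1}w_{n-1}+R_nw_n-R_{n-1}w_{n-1}\le(R_n-R_{n-1})(M+\eta)+R_N(v_{n-1}+\Delta_n).$$
Summing, and using $w_m\le M$ and $\eta_N\le R_N$, we get
$$\sum_{n=m}^N\eta_nw_n\le R_N(M+v+2\eta)\le2MR_N.$$
If the round is complete, (9) provides an index $i$ with $w_i\le M/5$, and so $E_i\le M/5+\eta_i$. By (11),
$$\|y-S_{N+1}y\|\le E_N+v_N\le\tfrac15M+v+2\eta\le\tfrac25M+v+2\varepsilon\le\tfrac12\rho_m+3W.\qquad ⋄$$

From now on $\varepsilon>0$ is fixed. Round $j$ consists of the steps $n_j\le n<n_{j+1}$, where $n_1=1$, and has anchor $a_j$ and tolerance $2^{-j}\varepsilon$. Its quantities from Lemma 3.1 are $e_j,d_j,W_j$, and we put $\sigma_j=\rho_{n_j}$. Thus $\sum_jW_j=V+\varepsilon$. For a set $\Lambda$ of rounds, let $\|\cdot\|_\Lambda$ be the $\ell^2$ norm over $\Lambda$. Lemma 3.1(ii) and the Cauchy–Schwarz inequality give

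$$\sum_{j\in\Lambda}\ \sum_{n_j\le n<n_{j+1}}\rho_n^{3/2}\le200\big(\varepsilon+\|e\|_\Lambda+2\|d\|_\Lambda\big)\Big(V+\varepsilon+\sum_{j\in\Lambda}\sigma_j\Big)^{1/2}. \tag{12}$$

**Lemma 3.2** *Suppose that each round $j\ge2$ starts at the output of a complete round $\pi(j)<j$, and that $\pi(j)\to\infty$. If the anchors lie in $B$ and converge strongly to the fixed point $b$ of $P_{C_\infty}\Phi$, then $x_n\to z$ and $u_n\to z$ strongly.*

**Proof.** All iterates lie in $B$, and by Lemma 3.1(iii),
$$\|x_{n_j}-b\|\le\tfrac14\|x_{n_{\pi(j)}}-b\|+\|a_{\pi(j)}-b\|.$$
Taking upper limits gives $x_{n_j}\to b$, and Lemma 3.1(i) gives $x_n\to b$. Since $b\in C_\infty$,
$$\|S_nb-b\|\le\|x_n-b\|+\|s_n-b\|\le2\|x_n-b\|\to0.$$
By Lemma 2.2, $b\in\Omega$. As $b$ solves (1) over the larger set $C_\infty$, it equals $z$. Lastly, $\|u_n-z\|\le\|x_n-z\|$. ⋄

**Theorem 3.3** *Assume (A1)–(A4) and (H1)–(H3). Starting from $x_1\in H$, perform complete rounds, each from the output of the preceding one, with anchors*

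$$a_1=x_1,\qquad a_{j+1}=P_{C_{n_{j+1}}}\Phi a_j. \tag{13}$$

*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the solution $z$ of (1). If $A-\gamma f$ is a gradient, then*

$$\sum_{n=1}^\infty\|x_n-T_nu_n\|^{3/2}\le K(D+\varepsilon)(\rho_1+V+\varepsilon)^{1/2}<\infty, \tag{14}$$

*where $K$ depends only on $L/\mu$.*

**Proof.** The anchors lie in $B$, so convergence follows from Lemmas 2.3 and 3.2.

Let $G=\nabla\Psi$, so that $\Psi$ is $\mu$-strongly convex. The fixed point $z_j\in B$ of $P_{C_{n_j}}\Phi$ minimizes $\Psi$ over $C_{n_j}$. Therefore
$$\tfrac\mu2\|z_{j+1}-z_j\|^2\le\Psi(z_{j+1})-\Psi(z_j),\qquad\Psi(z_j)-\Psi(z_1)\le\Psi(z)-\Psi(z_1)\le\|Gz\|D\le\tfrac\mu2D^2.$$
Hence $\sum\|z_{j+1}-z_j\|^2\le D^2$. We also have $\|a_1-z_1\|\le2D$ and
$$\|a_{j+1}-z_{j+1}\|\le\lambda\|a_j-z_j\|+\|z_{j+1}-z_j\|,$$
so $\{\|a_j-z_j\|\}$ has $\ell^2$ norm at most $3D/(1-\lambda)$. It follows that $d'_j=\|a_{j+1}-a_j\|$ satisfies $\|d'\|_{\mathbf N}\le7D/(1-\lambda)$.

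Now $d_j\le d_j'$ and $e_1=0$. Lemma 3.1(iii) gives
$$e_{j+1}\le\tfrac14e_j+4d_j',\qquad\sigma_{j+1}\le\tfrac12\sigma_j+3W_j.$$
Thus $\|e\|_{\mathbf N}\le6\|d'\|_{\mathbf N}$ and $\sum\sigma_j\le2\rho_1+6(V+\varepsilon)$. Inequality (12) yields (14). ⋄

Without a potential, this argument no longer controls the movement of the anchors. We then use projections of points that never change, to which (5) applies. We pass slowly from one such point to the next, and go back when a large residual appears.

Fix thresholds $\omega_0=\infty>\omega_1>\omega_2>\cdots$ tending to $0$. Put $b_0=x_1$, $b_k=P_{C_k}\Phi b_{k-1}$, and

$$a(n,k+t)=(1-t)P_{C_n}b_k+tP_{C_n}b_{k+1},\qquad k=0,1,\dots,\quad 0\le t\le1. \tag{15}$$

Round $j$ has a *height* $\ell_j$, with $\ell_1=0$, a *level* $k_j=\lfloor\ell_j\rfloor$, and the anchor $a_j=a(n_j,\ell_j)$. It ends in one of two ways.

(R1) If a step $n$ of the round has $\rho_n>\omega_{k_j}$, the round is abandoned at that step. Let $i<j$ be the largest index with $\rho_n\le\omega_{k_i}$. Take the output of round $i$ as $x_{n+1}$, and put $\ell_{j+1}=\ell_i$ and $\pi(j+1)=i$. We call step $n$ a *return to level $k_i$*.

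(R2) Otherwise the round is completed, and the next one starts at its output. Put $\ell_{j+1}=\ell_j+1/(j+1)$ and $\pi(j+1)=j$.

These rules are well defined. In (R1), the index $i$ exists because $k_1=0$, and the rounds $i+1,\dots,j$ have levels above $k_i$. The level rises only under (R2), and by at most one. So round $i$ was complete, $k_{i+1}=k_i+1$, and $\omega_{k_i+1}<\rho_n\le\omega_{k_i}$. Also $k_j+1\le j\le n_j$, so $a_j$ is known when it is needed.

**Theorem 3.4** *Assume (A1)–(A4) and (H1)–(H3). Let $g:[0,\infty)\to[0,\infty)$ satisfy $g(0)=0$ and $g(t)=o(t^{3/2})$ as $t\downarrow0$. Choose the thresholds so that $g(t)\le2^{-k}t^{3/2}$ on $[0,\omega_k]$ for $k\ge1$. Then the sequences $\{x_n\}$ and $\{u_n\}$ generated by (R1)–(R2) converge strongly to $z$, and*
$$\sum_{n=1}^\infty g(\|x_n-T_nu_n\|)<\infty.$$
*In particular, the choice $g(t)=t^{3/2}/\log(2+1/t)$ gives $\sum\rho_n^p<\infty$ for all $p>3/2$.*

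**Proof.** All the points $b_k$, $a(n,\ell)$ and $x_n$ lie in $B$. The letter $K$ denotes constants independent of $k$. By construction, for $j\ge2$,

$$k_{\pi(j)}\in\{k_j-1,k_j\},\qquad|\ell_j-\ell_{\pi(j)}|\le1/j,\qquad k_l>k_j\ \text{ for }\pi(j)<l<j. \tag{16}$$

Let $\Lambda_k$ be the set of rounds of level $k$, with $\Lambda_{-1}=\emptyset$. By (16), the intervals $[\pi(j),j)$ with $j\in\Lambda_k\setminus\{1\}$ are pairwise disjoint. In particular, $\pi$ maps $\Lambda_k\setminus\{1\}$ injectively into $\Lambda_{k-1}\cup\Lambda_k$. In the two recursive estimates below, sums are first restricted to $j\le j_0$, and then $j_0\to\infty$.

First, we estimate the initial residuals. Lemma 3.1(iii), together with the variation of $S_n$ between the rounds $\pi(j)$ and $j$, gives

$$\sigma_j\le\tfrac12\sigma_{\pi(j)}+3\sum_{\pi(j)\le l<j}W_l. \tag{17}$$

So $\Sigma_k=\sum_{j\in\Lambda_k}\sigma_j$ satisfies $\Sigma_k\le\frac12(\Sigma_k+\Sigma_{k-1})+K$. Hence $\Sigma_k\le K(k+1)$.

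Next, we estimate the distances. We have $d_j\le\|a(n_{j+1},\ell_j)-a(n_j,\ell_j)\|$. Put $d'_1=0$ and $d_j'=\|a(n_j,\ell_j)-a(n_{\pi(j)},\ell_j)\|$ for $j\ge2$. Applying (5) to $b_k$ and $b_{k+1}$ over disjoint intervals gives
$$\|d\|_{\Lambda_k}^2\le2D^2,\qquad\|d'\|_{\Lambda_k}^2\le2D^2.$$
The function $a(n,\cdot)$ is $2D$-Lipschitz, so by Lemma 3.1(iii) and (16),
$$e_j\le\tfrac14e_{\pi(j)}+3d_{\pi(j)}+2D/j+d_j'.$$
Therefore $\|e\|_{\Lambda_k}\le\frac14(\|e\|_{\Lambda_k}+\|e\|_{\Lambda_{k-1}})+K$, and $\|e\|_{\Lambda_k}$ is bounded in $k$. By (12),

$$\sum_{j\in\Lambda_k}\ \sum_{n_j\le n<n_{j+1}}\rho_n^{3/2}\le K(k+1). \tag{18}$$

Now we consider the returns. Let $n=n_j-1$ be a return to level $k$, and let $i=\pi(j)$, so that $i,j\in\Lambda_k$. If $i<l<j$, then $k_l>k_i$, and (16) applied to $l$ forces $\pi(l)\ge i$. Induction in (17) therefore gives $\sigma_l\le\sigma_i+3(W_i+\dots+W_{l-1})$. By Lemma 3.1(ii) for round $j-1$,
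$$\rho_n\le3\sigma_i+9(W_i+\dots+W_{j-1}).$$
The intervals $[i,j)$ are disjoint, so

$$\sum_{n\text{ a return to level }k}\rho_n\le3\Sigma_k+9(V+\varepsilon)\le K(k+1). \tag{19}$$

Each term exceeds $\omega_{k+1}$. Hence there are only finitely many returns to each level.

We can now prove convergence. After the last return to a level at most $k$, every round of level at most $k$ ends by (R2). Since $\sum1/j=\infty$, the level eventually exceeds $k$, and it then stays above $k$. Thus $k_j\to\infty$, and $\pi(j)\ge k_{\pi(j)}+1\ge k_j\to\infty$. By Lemma 2.3, $b_k$ tends to the fixed point $b$ of $P_{C_\infty}\Phi$. Since $\|P_{C_n}b_k-b\|\le\|b_k-b\|$, we get $a_j\to b$, and Lemma 3.2 applies. In particular, $\rho_n\to0$.

Finally, let $N_k$ consist of the returns to level $k$ and of those steps in rounds of level $k$ which are not returns. These sets partition $\mathbf N$, and $\rho_n\le\omega_k$ on $N_k$. By (18), (19) and $\rho_n\le2D$, we have $\sum_{n\in N_k}\rho_n^{3/2}\le K(k+1)$. Consequently
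$$\sum_{k\ge1}\sum_{n\in N_k}g(\rho_n)\le K\sum_{k\ge1}2^{-k}(k+1)<\infty.$$
The sum over $N_0$ is also finite, because $g(\rho_n)\le\rho_n^{3/2}$ for large $n$. ⋄

We turn to the lower bounds. In them $F=0$ and $r_n=1$, so that $u_n=x_n$ and $EP(F)=H$. The family $\{T_n\}$ is built while the method runs, in consecutive *phases*.

A phase with parameters $(m,\delta)$ lasts $m$ steps and creates one copy of the objects of Lemma 2.4. At its first step we choose $h_1,\dots,h_{m+1}$, and at its $k$th step, $2\le k\le m$, we choose $h_{m+k}$. Each new unit vector is taken orthogonal to all vectors chosen before and to all points presented so far, including the current one. Denote the objects of phase $i$ by $U_i,q_i,\zeta_i,Q_i$, and the span of its vectors by $Y_i$. The construction has the following property.

(P) A point presented at the $k$th step of phase $i$ is orthogonal to every $Y_l$ with $l>i$. Its component $\xi$ in $Y_i$ lies in the span of $h_1,\dots,h_{m+k-1}$. Hence $\xi\perp h_{2m}$, and $\xi$, $U_i\xi$ and $q_i$ are determined by the vectors already chosen.

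**Theorem 3.5** *Let $\dim H=\infty$ and $F=0$. Let $\{\epsilon_n\}$ be positive and nonincreasing with $\sum\epsilon_n^{3/2}<\infty$. For every one-pass method there are nonexpansive mappings $T_n$ satisfying (H1) and (H2) such that*
$$\|x_n-T_nu_n\|\ge\epsilon_n\quad\text{for all }n.$$

**Proof.** If phase $i$ begins at step $n$, put $t_i=\epsilon_n$ and give the phase the parameters $m_i=\lceil t_i^{-1/2}\rceil$ and $\delta_i=\sqrt2\,t_i$. Let $c_i$ be the sum of $\epsilon_n^{3/2}$ over this phase. Then $c_i\ge t_i^{-1/2}t_{i+1}^{3/2}$, so
$$t_{i+1}\le c_i^{2/3}t_i^{1/3}\le\tfrac23c_i+\tfrac13t_i.$$
Hence $\sum t_i<\infty$. It follows that $\sum\delta_i<\infty$ and $\sum\|\zeta_i\|^2\le4\sum(t_i+t_i^2)<\infty$.

Let $Y_0$ be the orthogonal complement of all the $Y_l$, $l\ge1$. For $n$ in phase $i$, let $T_n$ be the direct sum of the identity on $Y_0$, the mappings $\xi\mapsto U_l\xi+q_l$ on $Y_l$ for $1\le l\le i$, and the mappings $Q_l$ on $Y_l$ for $l>i$. It is nonexpansive. By (P) and $Q_l0=0$, the answer $T_nx_n$ does not depend on later choices. So the construction is consistent, and it reproduces the run of the method on the final family. By (P) and Lemma 2.4(ii), $\rho_n\ge t_i\ge\epsilon_n$.

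Lemma 2.4(iii) gives $\sum_n\sup_{x\in H}\|T_{n+1}x-T_nx\|\le\sum\delta_i$, which implies (H1). The limit $T$ acts by $\xi\mapsto U_l\xi+q_l$ on every $Y_l$, $l\geq1$. So $\mathrm{Fix}(T)=\sum_l\zeta_l+Y_0$. Every $T_n$ fixes this set pointwise, and (H2) follows. ⋄

**Remark 3.6** Given any positive sequence $\{\epsilon_n\}\in\ell^2$, take instead $m_i=1$ and $\delta_i=\sqrt2\,\epsilon_i$. The same construction gives $\rho_n\ge\epsilon_n$, condition (H2), and $T_n\to T$ uniformly on $H$. So the improvement from $2$ to $3/2$ is due to the summability in (H1), and uniform convergence does not suffice for it.

**Theorem 3.7** *Let $\dim H=\infty$, $F=0$, $A=I$ and $\gamma=1$. There is an affine contraction $f$ with the following property. For every one-pass method there are nonexpansive mappings $T_n$ satisfying (H1) and (H2) such that either $\{x_n\}$ does not converge weakly to $z$, or $\sum\rho_n^{3/2}=\infty$.*

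**Proof.** We first define $f$. Write $H=X\oplus Y$, where $X$ has an orthonormal basis $\mathbf e_1,\mathbf e_2,\dots$ and $\dim Y=\infty$. Let
$$c(w)=(1-w)^{-1/3}=\sum_{k\ge0}c_kw^k.$$
Here $c_0=1$, and $c_k$ lies between two positive multiples of $(k+1)^{-2/3}$. On the unit circle, $\varphi=c/\overline c$ has modulus $1$, real part at least $\frac12$, and real Fourier coefficients. (It is a classical jump symbol; see [4].) Its Toeplitz operator $\Gamma$ on $X$, given by $\langle\Gamma\mathbf e_l,\mathbf e_k\rangle=\widehat\varphi(k-l)$, satisfies $\|I-\frac12\Gamma\|\le\sup|1-\frac12\varphi|\le\sqrt3/2$. So, with $\mathbf b=\sum_ll^{-2/3}\mathbf e_l$, the mapping
$$f(x,\xi)=(x,\xi)-\tfrac12(\Gamma x-\mathbf b,\ \xi)$$
is a contraction.

Let $X_s$ be the closed span of $\mathbf e_s,\mathbf e_{s+1},\dots$. Put $\mathbf c_s=\sum_kc_k\mathbf e_{s+k}$ and $\tau_s=\langle\mathbf b,\mathbf c_s\rangle$. The numbers $\tau_s$ are bounded, and for some $\kappa>0$,
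$$\tau_s\ge(2s)^{-2/3}\sum_{k\le s}c_k\ge\kappa s^{-1/3}.$$
For $x\in X_s$, let $\widetilde x(w)=\sum_k\langle x,\mathbf e_{s+k}\rangle w^k$. Integration over the circle with normalized measure gives
$$\langle\Gamma x,\mathbf c_s\rangle=\int\varphi\,\widetilde x\,\overline c=\int c\,\widetilde x=\langle x,\mathbf e_s\rangle.$$

Suppose that $Y_0$ is a closed subspace of $Y$, that $\zeta\in Y$ is orthogonal to $Y_0$ with $\|\zeta\|\le\tau_s$, and that

$$\Omega=\{(x,\xi):x\in X_s,\ \ t:=\langle x,\mathbf e_s\rangle\in[0,\tau_s],\ \ \xi\in t\zeta/\tau_s+Y_0\}. \tag{20}$$

We claim that $\langle z,\mathbf e_s\rangle\ge\tau_s/2$. Indeed, solve (1) over the closed subspace obtained by dropping the condition $t\in[0,\tau_s]$. Testing with $(\mathbf c_s,\zeta/\tau_s)$ gives $t-\tau_s+t\|\zeta\|^2/\tau_s^2=0$, so $t\in[\tau_s/2,\tau_s]$. This solution therefore lies in $\Omega$ and equals $z$.

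Next, we group the phases into *stages* $s=1,2,\dots$, choosing all vectors $h_k$ in $Y$. Put $N_s=\lceil s\log^2(s+1)\rceil$. A phase of stage $s$ is *won* if $\langle x_n,\mathbf e_s\rangle\ge\tau_s/4$ at all its steps, and is *lost* otherwise. If $l-1$ phases of the stage have been lost so far, the next phase has *weight* $4^{-l}$ and parameters
$$m=2^lN_s,\qquad\delta=4^{-l}\tau_s/N_s.$$
The stage ends as soon as its won phases have total weight at least $\frac14$. Its lost phases weigh at most $\frac13$ in total, and its won phases at most $\frac12$. Hence, summing over the phases of stage $s$,

$$\sum\delta_i\le\tau_s/N_s,\qquad\sum\|\zeta_i\|^2\le\sum m_i^2\delta_i^2\le\tau_s^2. \tag{21}$$

Now we define the mappings. For each stage $s$ that is reached, let $H_s$ be the orthogonal sum of $\mathbf R\mathbf e_s$ and the spaces $Y_i$ of that stage. Write its points as $(t,\xi)$ with $\xi=(\xi_i)_i$. For $q\in H_s\cap Y$, put
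$$\Xi_q(t,\xi)=\frac{(-\langle\xi,q\rangle,\ tq)}{2\tau_s},\qquad\Theta_q=(I-\Xi_q)^{-1}(I+\Xi_q).$$
Since $\Xi_q$ is skew-adjoint, $\Theta_q$ is orthogonal, and the resolvent identity gives $\|\Theta_q-\Theta_{q'}\|\le\|q-q'\|/\tau_s$. The relation $\Theta_q(t,\xi)=(t',\xi')$ means that

$$t'-t=-\frac{\langle\xi+\xi',q\rangle}{2\tau_s},\qquad\xi'-\xi=\frac{t+t'}{2\tau_s}\,q. \tag{22}$$

Let $T_n$ be the direct sum of the identity on the orthogonal complement of all the $H_s$ and of the mappings
$$(t,\xi)\mapsto\Theta_q\big(\psi(t),(M_i\xi_i)_i\big)\quad\text{on }H_s.$$
Here $M_i=U_i$ if phase $i$ has begun by step $n$, and $M_i=Q_i$ otherwise. The vector $q$ is the sum of the $q_i$ over the phases of stage $s$ that have begun. Finally,
$$\psi(t)=\begin{cases}t&\text{before stage }s,\\(1-N_s^{-1})t+N_s^{-1}P_{[0,\tau_s]}t&\text{during stage }s,\\(1-N_s^{-1})t&\text{after stage }s.\end{cases}$$
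All the factors are nonexpansive and fix $0$. By (P), the answers again do not depend on later choices.

On the ball of radius $r$ about $0$, each of the two changes of $\psi$ alters the mapping by at most $r/N_s$. The start of phase $i$ alters it by at most $\delta_i+r\delta_i/\tau_s$. By (21), the total variation is at most $\sum_s(3r+\tau_s)/N_s<\infty$. So (H1) holds.

To check (H2), let $U=\bigoplus U_i$, $q=\sum q_i$ and $\zeta=\sum\zeta_i$, taken over all phases of stage $s$. The limit $T$ acts on $H_s$ by $(t,\xi)\mapsto\Theta_q(\psi(t),U\xi)$, with the final $\psi$. At a fixed point, comparison of norms gives $|\psi(t)|=|t|$. Thus $t=0$ if the stage ends, and $t\in[0,\tau_s]$ if it does not. In both cases $\psi(t)=t$, and (22) gives $\xi=t\zeta/\tau_s$. Conversely, every $T_n$ fixes these points, by (22), Lemma 2.4(iii) and the identity
$$\langle U_i\zeta_i+\zeta_i,q_i\rangle=\|\zeta_i\|^2-\|U_i\zeta_i\|^2=0.$$
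So (H2) holds.

Suppose that some stage $s$ never ends. Then infinitely many of its phases are lost, since otherwise all late phases would be won and would have equal weights. So $\langle x_n,\mathbf e_s\rangle<\tau_s/4$ infinitely often. But $\Omega$ has the form (20), and therefore $\{x_n\}$ does not converge weakly to $z$.

Suppose instead that all stages end. Consider a step $n$ in a won phase $i$ of stage $s$. Let $(t,\xi)$ and $(t',\xi')$ be the components of $x_n$ and $T_nx_n$ in $H_s$. Both $t$ and $\psi(t)$ are at least $\tau_s/4$. If $t'<0$, then $\rho_n\ge\tau_s/4\ge\delta_i/4$. If $t'\ge0$, then
$$\xi_i'=U_i\xi_i+\frac{\psi(t)+t'}{2\tau_s}\,q_i,$$
where the coefficient of $q_i$ is at least $\frac18$, and Lemma 2.4(ii) applies by (P). In both cases $\rho_n\ge\delta_i/12$. Now $m_i\delta_i^{3/2}$ equals the weight of the phase multiplied by $\tau_s^{3/2}N_s^{-1/2}$. Hence
$$\sum_n\rho_n^{3/2}\ge\frac{1}{4\cdot12^{3/2}}\sum_s\tau_s^{3/2}N_s^{-1/2}\ge\frac{\kappa^{3/2}}{4\cdot12^{3/2}}\sum_s(sN_s)^{-1/2}=\infty.\qquad ⋄$$

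Taking $\epsilon_n=n^{-2/3}/\log(n+1)$ in Theorem 3.5 and combining the four theorems, we obtain the answer to our question.

**Corollary 3.8** *Let $\dim H=\infty$ and fix $A,f,\gamma$. Consider the exponents $p>0$ for which some one-pass method gives $x_n\to z$ and $\sum\rho_n^p<\infty$ for all data satisfying (A1)–(A4) and (H1)–(H3). They form one of the intervals $[3/2,\infty)$ and $(3/2,\infty)$. The first case holds whenever $A-\gamma f$ is a gradient, and the second case also occurs.* ⋄

We end by comparing this with scheme (3).

**Proposition 3.9** *Regard $H=\ell^2(\mathbf C)$ as a real Hilbert space. Let $F=0$, $A=I$, $\gamma=1$, and let $f$ be constant with value $(2^{-s})_{s\ge1}$. For any $x_1$ and any $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, there are linear isometries $T_n$ satisfying (H1) and (H2) for which (3) gives $\sum\rho_n^p=\infty$ for all $0<p<3$.*

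**Proof.** Put $\vartheta_s=2^{-s^2}$. Each $T_n$ will multiply the $s$th coordinate by $1$ or by $e^{\mathrm i\vartheta_s}$, so the coordinates evolve independently. Let $\xi_n$ be the $s$th coordinate of $x_n$.

If the multiplier stays equal to $1$, then $\xi_n\to2^{-s}$. Keep it so until $|\xi_n|\ge2^{-s-1}$ and the next $\vartheta_s^{-2}$ values of $\alpha_n$ sum to at most $\frac18$. Use $e^{\mathrm i\vartheta_s}$ during these $\vartheta_s^{-2}$ steps. Since $|\beta_n+(1-\beta_n)e^{\mathrm i\vartheta_s}|\ge\cos(\vartheta_s/2)$, they satisfy
$$|\xi_{n+1}|\ge(1-\vartheta_s^2/8-\alpha_n)|\xi_n|-2^{-s}\alpha_n.$$
Hence $|\xi_n|\ge2^{-s-2}$ and $\rho_n\ge2^{-s-3}\vartheta_s$ at each of them. Carry out this procedure $2^{s^2-s}$ times, and then keep the multiplier $e^{\mathrm i\vartheta_s}$ forever.

We have $\sum_n\|T_{n+1}-T_n\|\le\sum_s2\cdot2^{s^2-s}\vartheta_s=2$ and $\mathrm{Fix}(T)=\{0\}$, so (H1) and (H2) hold. For every $s$,
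$$\sum_n\rho_n^p\ge2^{s^2-s}\,\vartheta_s^{-2}\,(2^{-s-3}\vartheta_s)^p=2^{(3-p)s^2-(1+p)s-3p},$$
and the right side is unbounded in $s$ when $p<3$. ⋄
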